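# The Sharp Corruption Threshold of Robust PCA via Outlier Pursuit under Arbitrary Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Pursuit is a convex program that recovers a subspace from data with corrupted columns. Existing analysis allows a constant fraction of randomly placed corruptions under an incoherence condition and an ambiguity condition. However, both conditions are imposed on a decomposition built from the output of the program. We ask what fraction is tolerated when they are imposed on the ground truth. The answer is not a constant. For almost the whole range of ranks $r$, there is a sharp threshold at
$$\frac{\pi^4}{4\log^2 r}.$$
Below it, Outlier Pursuit succeeds with a definite regularization parameter, whatever the singular values of the intrinsic matrix and the magnitudes of the corruptions. Above it, Outlier Pursuit can fail for every regularization parameter, even if the corruptions are orthogonal to each other and to the subspace. We also give a deterministic guarantee showing that the logarithmic loss requires both the singular values and the magnitudes to be spread over many scales. The main tool is a nonlinear version of the classical bound on triangular truncation.

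## Introduction

Many data sets lie near a low-dimensional subspace, and a few grossly corrupted samples can prevent Principal Component Analysis (PCA) from finding it. Suppose that we observe $M=L_0+S_0\in\mathbb R^{m\times n}$, where $L_0$ has rank $r$ and $S_0$ has few nonzero columns. Outlier Pursuit (McCoy and Tropp 2011; Xu, Caramanis, and Sanghavi 2012) estimates the column space of $L_0$ and the column support of $S_0$ by solving
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{2,1},\quad\text{s.t. } M=L+S.\tag{1}$$

The usual conditions for its success concern directions. Incoherence ignores singular values, and the ambiguity condition ignores column lengths. Program (1) depends on both. This paper determines how much corruption can be tolerated when only the directions are controlled.

### Related Work

Xu, Caramanis, and Sanghavi (2012) proved that (1) tolerates a fraction of order $1/(\mu r)$ of arbitrary outliers, where $\mu$ is the incoherence parameter. They also observed that no method tolerates a fraction $1/(r+1)$ without further assumptions.

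Zhang et al. (2015) placed the corruptions at random and introduced the ambiguity condition, a bound on the operator norm of the matrix of normalized corruptions. Their theorem allows a constant fraction and rank $O(n/\log n)$ with $\lambda=1/\sqrt{\log n}$. Their experiments indicate that the common magnitude of the corruptions is irrelevant. Two issues remain:

- Their conditions concern a pair $(\hat L,\hat S)$ derived from a solution of (1). Zhang, Lin, and Zhang (2016) gave a numerical example in which incoherence of $L_0$ is insufficient, but it has rank $0.1n$ and parallel corruptions. It does not decide whether the conditions can be moved to $(L_0,S_0)$.
- The experiments do not cover corruptions of many different magnitudes in one matrix.

Lerman and Maunu (2018) survey other estimators, and Lerman and Zhang (2026) establish a sharp transition for Tyler's M-estimator. To our knowledge, the threshold studied here has not been determined before, even in order of magnitude.

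Our analysis involves triangular truncation of $K\times K$ matrices. Its norm has order $\log K$ (Kwapień and Pełczyński 1970), with leading constant $1/\pi$ (Angelos, Cowen, and Narayan 1992). In our proof, this linear bound would give only the constant $\pi^2$ in place of $\pi^4/4$.

### Our Contributions

- We prove that the tolerable fraction is asymptotic to $\pi^4/(4\log^2r)$, with all conditions placed on the ground truth.
- We show that every constant fraction can defeat $\lambda=1/\sqrt{\log n}$ at rank $O(\log\log n)$, with all data fixed before the support is drawn. Thus the conditions of Zhang et al. (2015) cannot be moved to $(L_0,S_0)$.
- We give a deterministic guarantee in terms of the number of scales in the data. It restores a constant fraction when that number is bounded.

**Table 1: Main notations.**

| Notation | Meaning |
|---|---|
| $\lvert x\rvert$, $\lVert X\rVert$ | Euclidean norm, operator norm |
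| $\lVert X\rVert_*$, $\lVert X\rVert_{2,1}$ | Sum of singular values, sum of column norms |
| $X_j$, $X\circ Y$ | The $j$th column, entrywise product |
| $U_0\Sigma_0V$ | Skinny SVD of $L_0$; $V\in\mathbb R^{r\times n}$ has columns $v_j$ |
| $\mathcal U_0$, $\mathcal I_0$ | Column space of $L_0$, column support of $S_0$ |
| $X_{\rm out}$, $X_{\rm in}$ | Submatrices of corrupted and of clean columns |
| $\mathcal B(S)$ | $S$ with its nonzero columns normalized |
| $\log$ | Natural logarithm |

## Problem Setup

### Exact Recovery Problem

**Definition 1.** Outlier Pursuit *succeeds* if, for every solution $(L,S)$ of (1), the column space of $L$ is $\mathcal U_0$ and the column support of $S$ is $\mathcal I_0$. It *fails completely* if no solution has an $L$ with column space $\mathcal U_0$.

### Incoherence Condition on Low Rank Term

We call $L_0$ $\mu$-incoherent if $|v_j|^2\le\mu r/n$ for all $j$. The share of its row space carried by the corrupted columns is measured by
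$$\gamma=\|V_{\rm out}\|^2,\qquad \varepsilon=\sqrt{\gamma/(1-\gamma)}.$$

### Ambiguity Condition on Column Sparse Term

Write the $j$th column of $S_0$ as $U_0a_j+b_j$ with $b_j\perp\mathcal U_0$, and put $t_j=|b_j|$. As usual, we assume $t_j>0$ for $j\in\mathcal I_0$. We measure ambiguity separately inside and outside the subspace:
$$\alpha=\big\|[a_j/t_j]_{j\in\mathcal I_0}\big\|,\qquad \beta=\big\|[b_j/t_j]_{j\in\mathcal I_0}\big\|.$$
Neither number changes when columns of $S_0$ are rescaled. If every corruption makes an angle at least $\theta_0$ with $\mathcal U_0$, both are at most $\|\mathcal B(S_0)\|/\sin\theta_0$.

We call a corruption matrix *ideal* if its nonzero columns are orthogonal to each other and to $\mathcal U_0$. Then $\alpha=0$ and $\beta=\|\mathcal B(S_0)\|=1$, the smallest possible values.

### Probability Model

We fix $L_0$ and put each index in $\mathcal I_0$ independently with probability $p$. The corruptions are added to the corresponding columns of $L_0$, as in the experiments of Zhang et al. (2015). Some papers instead absorb these columns into $S_0$, which changes $\mathcal B(S_0)$ and gives a different model.

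An event has *overwhelming probability* if its probability is $1-O(n^{-10})$. Asymptotic statements are for $n\to\infty$.

## Main Results

**Theorem 1 (Sharp Threshold).** *Let $p=c/\log^2r$ for a constant $c>0$, and suppose that*
$$\frac{\log r}{\log\log n}\to\infty,\qquad \frac{r\log^3n}{n}\to0.\tag{2}$$

*(a) Let $c<\pi^4/4$, and let $L_0$ be $\mu$-incoherent of rank $r$ with $\mu=O(1)$. With overwhelming probability, Outlier Pursuit succeeds for all $S_0$ with column support $\mathcal I_0$ and all $\lambda$ such that*
$$3\sqrt{\mu r/n}\le\lambda\le\frac{c'}{\beta+\alpha\log r}.\tag{3}$$
*Here $c'>0$ depends only on $c$.*

*(b) Let $c>\pi^4/4$ and $m\ge n+r$. There is a $20$-incoherent $L_0$ of rank $r$ such that, with overwhelming probability, some ideal $S_0$ with column support $\mathcal I_0$ makes Outlier Pursuit fail completely for every $\lambda>0$.*

No tuning is needed below the threshold.

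**Corollary 1.** *In Theorem 1(a), one may take $\lambda=(\log n)^{-3/2}$ whenever $\alpha,\beta=O(1)$. One may take $\lambda=1/\sqrt{\log n}$ if $S_0$ is ideal. The latter choice also works with overwhelming probability if $m\ge n$ and the corruption directions are drawn independently and uniformly from the sphere.*

Theorem 1(a) follows from a deterministic result. Let $\kappa_L=\sigma_1(L_0)/\sigma_r(L_0)$ and $\kappa_S=\max_{i,j\in\mathcal I_0}t_i/t_j$. Define the *number of scales* $K$ and the associated constant $\tau$ by
$$K=\min\big\{r,\ 3+\log_2\kappa_L,\ 3+\log_2((1+\alpha)\kappa_S)\big\},\qquad \tau=\frac{\log(2K+1)}{\pi}.$$

**Theorem 2 (Deterministic Recovery).** *Let $L_0$ be $\mu$-incoherent, $\mathcal I_0\neq\emptyset$, and $\gamma<1$. Outlier Pursuit succeeds if $\lambda\ge3\sqrt{\mu r/n}$, $\varepsilon\tau\le\pi/2$, and*
$$\sin(\varepsilon\tau)+15\varepsilon+2\lambda\alpha(\tau+8)+\lambda\beta<1.\tag{4}$$

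For random supports, $\varepsilon$ is about $\sqrt p$, and the threshold is the point where the angle $\varepsilon\tau$ reaches $\pi/2$. For boundedly many scales, we obtain the orders of Zhang et al. (2015) from conditions on the ground truth.

**Corollary 2.** *For each $K_0$ there is $\rho_0>0$ with the following property. Suppose that $L_0$ is $\mu$-incoherent, $p\le\rho_0$, and $r\le\rho_0n/(\mu\log n)$. With overwhelming probability, $\lambda=1/\sqrt{\log n}$ succeeds for every nonzero $S_0$ with column support $\mathcal I_0$ such that $K\le K_0$ and $\alpha+\beta\le\rho_0\sqrt{\log n}$.*

In Theorem 1(b), the magnitudes depend on the support. This dependence can be removed for the standard parameter.

**Theorem 3 (Failure with Data Fixed in Advance).** *Let $\lambda=1/\sqrt{\log n}$ and $m\ge n+r$. In each case below, there are a $20$-incoherent $L_0$ of rank $r$ and an ideal $Z_0$ with no zero column, both deterministic, with the following property. If $S_0$ agrees with $Z_0$ on $\mathcal I_0$ and is zero elsewhere, then Outlier Pursuit fails completely with overwhelming probability.*

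*(a) Condition (2) holds, $r\le n^{1/3}$, and $p=c/\log^2r$ with $c>\pi^4/4$.*

*(b) The fraction $p\in(0,1/2]$ is any constant, and $r$ is a suitable integer of order $\log\log n$. In this case $\kappa_L,\kappa_S\le\exp(O((\log\log n)^2))$.*

## Proofs of Exact Recovery

We first reduce success to a bound on one operator norm. We then identify the operator as an approximate triangular truncation and bound it.

### Dual Conditions

Every $L$ with column space $\mathcal U_0$ has a polar form $L=U_0\Sigma W$, where $\Sigma$ is symmetric positive definite and $WW^T=I_r$. Put $S=M-L$ and $w_j=|S_j|/\lambda$. The following conditions are standard (Xu, Caramanis, and Sanghavi 2012).

**Lemma 1.** *Such a pair $(L,S)$ solves (1) if and only if there is $Q=U_0W+Q^\perp$ with*
$$U_0^TQ^\perp=0,\quad Q^\perp W^T=0,\quad\|Q^\perp\|\le1,\quad |Q_j|\le\lambda,\quad S_j=w_jQ_j\ \text{ for all }j.\tag{5}$$
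*In that case $w_jQ_j^\perp=b_j$, and*
$$(\Sigma+w_jI)W_j=\Sigma_0v_j+a_j,\qquad |W_j|^2+t_j^2/w_j^2=\lambda^2\ \text{ if }w_j>0.\tag{6}$$
*If also $\gamma<1$, $\|Q^\perp\|<1$, and $|Q_j|<\lambda$ for all clean $j$, then Outlier Pursuit succeeds.*

*Proof.* Conditions (5) say that $Q$ is a subgradient of both terms of the objective. Projecting $M_j=L_j+w_jQ_j$ onto $\mathcal U_0$ and $\mathcal U_0^\perp$ gives the stated identities.

Any solution $(L',S')$ satisfies $\langle Q,L'\rangle=\|L'\|_*$ and $\langle Q,S'\rangle=\lambda\|S'\|_{2,1}$. Under the strict inequalities, these force $\operatorname{Range}(L')\subseteq\mathcal U_0$ and $S'_{\rm in}=0$. The clean columns span $\mathcal U_0$, so the range equals $\mathcal U_0$. For $j\in\mathcal I_0$, the column $S'_j$ has the nonzero component $b_j$. ∎

### Certification by Least Squares

We use the oracle problem of Xu, Caramanis, and Sanghavi (2012), which is (1) with the extra constraints $\operatorname{Range}(L)\subseteq\mathcal U_0$ and $S_{\rm in}=0$. We complete its certificate by least squares against the row space, as in Zhang et al. (2015).

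**Lemma 2.** *If $\gamma<1$, the oracle problem has a solution $L=U_0\Sigma W$ satisfying (6). If moreover*
$$\|W_{\rm out}\|+\lambda\beta<1,\qquad \lambda^2>\frac{\mu r}{(1-\gamma)n},\tag{7}$$
*then Outlier Pursuit succeeds.*

*Proof.* On the feasible set, $U_0^TL$ has full row rank and $|S_j|\ge t_j>0$ for $j\in\mathcal I_0$. The objective is therefore differentiable there, and it is coercive. At a minimizer, stationarity gives $U_0^TS_j=w_jW_j$ on $\mathcal I_0$. This implies (6).

Since $t_j/w_j\le\lambda$, the matrix $B=[b_j/w_j]_{j\in\mathcal I_0}$ has norm at most $\lambda\beta$. Define
$$Q^\perp_{\rm out}=B,\qquad Q^\perp_{\rm in}=-BW_{\rm out}^T(W_{\rm in}W_{\rm in}^T)^{-1}W_{\rm in}.$$
Then $U_0^TQ^\perp=0$ and $Q^\perp W^T=0$. Also,
$$Q^\perp(Q^\perp)^T=B(I-W_{\rm out}^TW_{\rm out})^{-1}B^T.$$
By (7), $\|Q^\perp\|<1$, and hence $\|Q\|=1$.

Since $W_{\rm in}=\Sigma^{-1}\Sigma_0V_{\rm in}$, we have $Q_{\rm in}=EV_{\rm in}$ for some matrix $E$. From $V_{\rm in}V_{\rm in}^T\succeq(1-\gamma)I$ we get $\|E\|\le(1-\gamma)^{-1/2}$. Thus $|Q_j|<\lambda$ on the clean columns, and Lemma 1 applies. ∎

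### Proofs of Dual Conditions

Call $\Delta$ a *$K$-staircase* if $\Delta_{ij}=\mathbf 1\{\chi_i\ge\chi'_j\}$ for integers $\chi_i,\chi'_j$ with $|\chi_i-\chi'_j|\le K$. The first assertion of the next lemma is classical. The second is the source of our constant.

**Lemma 3 (Nonlinear Truncation Bound).** *Let $\Delta$ be a $K$-staircase with $K\ge1$, and let $\tau=\pi^{-1}\log(2K+1)$. Suppose that $\|X\|\le1$, $\|F\|\le\varepsilon$, and $Y=\Delta\circ(XF)$. Then $\|Y\|\le\varepsilon(\tau+2)$. If in addition $\|[X,Y]\|\le1$ and $\varepsilon\tau\le\pi/2$, then*
$$\|Y\|\le\sin(\varepsilon\tau)+5\varepsilon.$$

*Proof.* Assume $\varepsilon>0$ and fix a unit vector $x$. We pass to Fourier series by the usual device of diagonal unitaries (Bhatia 2000). For $\zeta=e^{\mathrm i\varphi}$, let $x(\zeta)=(x_i\zeta^{\chi_i})_i$ and $D(\zeta)=\operatorname{diag}(\zeta^{-\chi'_j})$. Put
$$g(\zeta)=D(\zeta)(XF)^Tx(\zeta)=\sum_{|l|\le K}g_l\zeta^l,\qquad u(\zeta)=D(\zeta)Y^Tx(\zeta)=\sum_{l\ge0}g_l\zeta^l.$$
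Then $u(1)=Y^Tx$ and $|g|\le\varepsilon$. Under the additional hypothesis,
$$|g(\zeta)|\le\varepsilon\sqrt{1-|u(\zeta)|^2}.\tag{8}$$

All integrals below use the measure $d\varphi/2\pi$. For $0\le\rho<1$, let $P_\rho=(1-\rho^2)/|1-\rho\zeta|^2$ be the Poisson kernel. Define
$$q(\rho)=\tfrac12\sum_{l\ge1}\rho^l(g_l-g_{-l}).$$
Since $u(\rho)-q(\rho)=\frac12g_0+\frac12\int P_\rho g$, we have
$$|u(\rho)-q(\rho)|\le\varepsilon.\tag{9}$$
This extends to $\rho=1$ by continuity. Bernstein's inequality gives
$$\rho|q'(\rho)|=\tfrac12\Big|\int P_\rho\,\partial_\varphi g\Big|\le K\varepsilon/2.$$
Integrating from $\rho_*=K/(K+1)$ to $1$ and using (9), we obtain
$$|u(1)|\le|q(\rho_*)|+3\varepsilon/2.\tag{10}$$

Differentiating the conjugate Poisson kernel gives
$$q'(\rho)=-\mathrm i\int k_\rho g,\qquad k_\rho=\frac{(1-\rho^2)\sin\varphi}{|1-\rho\zeta|^4},\qquad \int|k_\rho|=\frac{2}{\pi(1-\rho^2)}.\tag{11}$$
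The integral of the last expression over $0\le\rho\le\rho_*$ is $\tau$. Since $q(0)=0$, the first assertion follows from (10).

For the second assertion, let $\nu_\rho=|k_\rho|/\int|k_\rho|$. The inequality $(1-\rho^2)|\sin\varphi|\le|1-\rho\zeta|^2$ implies $\nu_\rho\le\frac\pi2P_\rho$.

The functions $u-u(\rho)$ and $g-u+u(\rho)$ are orthogonal in $L^2(P_\rho)$, because their pointwise inner product is an analytic polynomial vanishing at $\rho$. Hence
$$\int P_\rho|u-u(\rho)|^2\le\int P_\rho|g|^2\le\varepsilon^2.$$
By Cauchy–Schwarz, $\int\nu_\rho|u-u(\rho)|\le\sqrt{\pi/2}\,\varepsilon$. Together with (9), this gives
$$\int\nu_\rho|u|\ \ge\ y(\rho):=\max\{0,|q(\rho)|-3\varepsilon\}.$$

The function $s\mapsto\sqrt{1-s^2}$ is concave and decreasing on $[0,1]$. Thus (8), (11), and Jensen's inequality yield
$$|q'(\rho)|\le\frac{2\varepsilon}{\pi(1-\rho^2)}\sqrt{1-y(\rho)^2}.$$
The function $y$ is Lipschitz, vanishes at $0$, and is less than $1$ by (9). Also $y'\le|q'|$ almost everywhere. Integration gives $\arcsin y(\rho_*)\le\varepsilon\tau$. Therefore $|q(\rho_*)|\le\sin(\varepsilon\tau)+3\varepsilon$, and (10) finishes the proof. ∎

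Equation (6) produces a smooth multiplier instead of a staircase. The next comparison is of a type going back to Davies (1988).

**Lemma 4.** *For positive $\sigma_i,w_j$, define*
$$T_{ij}=\frac{\sigma_i}{\sigma_i+w_j},\qquad \Delta_{ij}=\mathbf 1\{\lfloor\log_2\sigma_i\rfloor\ge\lfloor\log_2w_j\rfloor\}.$$
*Then $\|(T-\Delta)\circ X\|\le5\|X\|$ for all $X$. If either the $\sigma_i$ or the $w_j$ occupy at most $K$ dyadic intervals $[2^l,2^{l+1})$, then $\Delta$ is a $K$-staircase.*

*Proof.* The number $E_{ij}=\sqrt{\sigma_iw_j}/(\sigma_i+w_j)$ is the inner product of $\sqrt{\sigma_i}e^{-\sigma_is}$ and $\sqrt{w_j}e^{-w_js}$ in $L^2(0,\infty)$. Both functions have norm $1/\sqrt2$, so $\|E\circ X\|\le\|X\|/2$.

Group the entries by $l=\lfloor\log_2\sigma_i\rfloor-\lfloor\log_2w_j\rfloor$. Each group is a union of blocks with disjoint rows and columns. On these blocks, $(T-\Delta)_{ij}$ equals $-E_{ij}\sqrt{w_j/\sigma_i}$ if $l\ge0$, and $E_{ij}\sqrt{\sigma_i/w_j}$ if $l<0$. The square-root factor is a row and column scaling, which multiplies the norm of a block by at most $2^{(1-|l|)/2}$. The first claim follows from $\frac12\sum_{l\in\mathbb Z}2^{(1-|l|)/2}<5$.

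Suppose that the $\sigma_i$ occupy at most $K$ intervals. Number these increasingly from $1$, and let $\chi_i$ be the number of the one containing $\sigma_i$. Let $\chi'_j-1$ count those strictly below the interval of $w_j$. This exhibits the staircase. In the other case, let $\chi'_j$ number the intervals occupied by the $w_j$, and let $\chi_i$ count those not above the interval of $\sigma_i$. ∎

**Proof of Theorem 2.** Take the oracle solution of Lemma 2. By (4), $\varepsilon+\lambda\alpha<1/15$, so $\sqrt{1-\gamma}>0.99$. The second condition in (7) follows.

Put $F=V_{\rm in}^T(V_{\rm in}V_{\rm in}^T)^{-1}V_{\rm out}$ and $A=[a_j/w_j]_{j\in\mathcal I_0}$. Then
$$\|F\|\le\varepsilon,\qquad\|A\|\le\lambda\alpha,\qquad\Sigma^{-1}\Sigma_0V_{\rm out}=W_{\rm in}F.$$
In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$, equation (6) becomes
$$W_{\rm out}=T\circ(W_{\rm in}F)+A-T\circ A.\tag{12}$$

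We claim that the matrix $\Delta$ of Lemma 4 is a $K$-staircase. There are three bounds to check.

- There are only $r$ eigenvalues.
- By (12), each row of $W_{\rm out}$ has norm at most $\varepsilon+\lambda\alpha$. Each row of $W_{\rm in}$ therefore has norm in $[0.99,1]$. Since $\Sigma W_{\rm in}=\Sigma_0V_{\rm in}$, every $\sigma_i$ lies between $0.99\sigma_r(L_0)$ and $\sigma_1(L_0)/0.99$. They occupy at most $3+\log_2\kappa_L$ intervals.
- We have $\|\Sigma^{-1}\Sigma_0\|\le(1-\gamma)^{-1/2}$, so $|\Sigma^{-1}\Sigma_0v_j|\le\lambda/2$. For $j\in\mathcal I_0$, equation (6) then gives $t_j/w_j\le\lambda\le\lambda/2+(1+\alpha)t_j/w_j$. Thus these $w_j$ occupy at most $3+\log_2((1+\alpha)\kappa_S)$ intervals.

Let $Y=\Delta\circ(W_{\rm in}F)$. Lemma 4 and the first assertion of Lemma 3, applied to (12), give
$$\|W_{\rm out}-Y\|\le\eta:=5\varepsilon+\lambda\alpha(\tau+8).$$
In particular, $\|[W_{\rm in},Y]\|\le1+\eta$. The second assertion, with $X=W_{\rm in}/(1+\eta)$, gives
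$$\|Y\|\le(1+\eta)\min\{1,\sin(\varepsilon\tau)+5\varepsilon\}.$$
Hence $\|W_{\rm out}\|\le\sin(\varepsilon\tau)+5\varepsilon+2\eta<1-\lambda\beta$. This is the first condition in (7). ∎

**Proof of Theorem 1(a).** The matrix $V_{\rm out}V_{\rm out}^T$ has mean $pI$. It is a sum of independent positive semidefinite matrices of norm at most $\mu r/n$. The matrix Chernoff inequality (Tropp 2012) gives
$$\mathbb P\{\gamma>(1+\delta)p\}\le r\exp\Big(-\frac{\delta^2pn}{3\mu r}\Big),\qquad0<\delta\le1.\tag{13}$$
Fix $\delta$ with $(1+\delta)c<\pi^4/4$. By (2), with overwhelming probability,
$$\varepsilon=o(1),\qquad\varepsilon\tau\le\sqrt{(1+\delta)c}/\pi+o(1).$$
The last bound is below $\pi/2$ by a constant. Under (3), the terms containing $\lambda$ in (4) sum to at most $c'$ for large $n$. Theorem 2 applies if $c'$ is small enough. ∎

**Proofs of the Corollaries.** The first two claims of Corollary 1 follow from (2) and (3). For the third, represent the directions by standard Gaussian vectors. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin 2012). With overwhelming probability, $|\mathcal I_0|\le2pn$, and each of our vectors has a component of length at least $\sqrt m/2$ in $\mathcal U_0^\perp$. Taking $t=5\sqrt{\log n}$ gives $\alpha=O(1/\log r)$ and $\beta=O(1)$, so (3) holds.

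For Corollary 2, choose a small constant $p_1=p_1(K_0)$ and take $\rho_0\le p_1/33$. By monotonicity in $p$ and (13), $\gamma\le2p_1$ with overwhelming probability. For sufficiently small $p_1$, all conditions of Theorem 2 then hold. ∎

## Tightness of Bounds

We construct data for which recovery would force two incompatible properties on the matrix $\Sigma^{-1}\Sigma_0$. Dual feasibility bounds its least singular value from below. Equation (6), however, makes almost all of its rows nearly orthogonal to one geometric sequence.

### A Polynomial with a Zero in the Unit Interval

Fix $\theta\in(\pi/2,\pi]$. For $N\ge2$, define
$$\psi_l=\frac{\theta}{\log N}\cdot\frac{1-|l|/N}{l}\quad(0<|l|<N),\qquad\psi_l=0\quad\text{otherwise}.$$
The sum $\sum_l\psi_le^{\mathrm il\varphi}$ is $\theta/\log N$ times a Fejér mean of the function $\mathrm i(\pi-\varphi)$ on $(0,2\pi)$. Consequently, every submatrix of the Toeplitz matrix $(\psi_{j-i})$ has norm at most $\pi\theta/\log N$.

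Let $\Lambda=(\psi_{l+l'})_{0\le l,l'<N}$, and put
$$f=(I+\Lambda^2)^{-1}e_0,\qquad f(z)=\sum_{l=0}^{N-1}f_lz^l.$$
Systems of this kind occur in the $SU(2)$ nonlinear Fourier transform (Alexis, Mnatsakanyan, and Thiele 2023), which suggested the next lemma. Its proof uses a discrete version of an identity of Ferrari and Spohn (2005, equation (18)).

**Lemma 5.** *There are $c_0>0$ and $N_0$, depending only on $\theta$, such that for $N\ge N_0$ the polynomial $f$ has a zero $z_0\in(0,1-c_0/N]$.*

*Proof.* Let $J$ be the shift $Je_l=e_{l+1}$, with $Je_{N-1}=0$. Put $\Lambda'=\Lambda J=J^T\Lambda=(\psi_{l+l'+1})$, and let $\mathbf 1$ be the all-ones vector. The identities $JJ^T=I-e_0e_0^T$ and $e_0=(I-J)\mathbf 1$ give, for any complex $\xi$,
$$(I+\xi\Lambda')(I-J^T)=(I-J^T)(I-\xi\Lambda+\xi\Lambda\mathbf 1e_0^T).$$
Take determinants and use the formula for a rank-one update. For $|\xi|\le1$ and large $N$, we obtain
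$$\mathbf 1^T(I-\xi\Lambda)^{-1}e_0=\frac{\det(I+\xi\Lambda')}{\det(I-\xi\Lambda)}.\tag{14}$$

Both $\Lambda$ and $\Lambda'$ have squared Frobenius norm at most $\sum_{l\ge1}(l+1)\psi_l^2=O(1/\log N)$. Moreover,
$$\operatorname{tr}\Lambda+\operatorname{tr}\Lambda'=\sum_{l\ge1}\psi_l\to\theta.$$
Expanding the logarithms of the determinants shows that (14) tends to $e^{\xi\theta}$.

The real part at $\xi=\mathrm i$ gives $f(1)\to\cos\theta<0$. On the other hand, $f(0)>0$, because $I+\Lambda^2$ is positive definite. Thus $f$ has a zero $z_0\in(0,1)$.

Since $\Lambda$ has nonnegative entries, comparison of Neumann series gives
$$\sum_l|f_l|\le\mathbf 1^T(I-\Lambda)^{-1}e_0\to e^\theta<24.$$
For large $N$, it follows that $|f'|\le24N$ on $[0,1]$. Hence $1-z_0\ge|\cos\theta|/(48N)$. ∎

### Construction

Set $k=r-1$ and $d=\lfloor n/(3r)\rfloor$, and assume $d\ge6$. Choose $N_0\le N\le k/2$, $R\ge2$, and $p_0\in(0,1/2]$ such that
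$$\varepsilon_0\log N\ge\pi\theta,\qquad\text{where }\varepsilon_0=\sqrt{p_0/(1-p_0)}.\tag{15}$$
The $k\times2k$ matrix $\Phi=(\psi_{\nu-i}/\varepsilon_0)_{i,\nu}$ is then a contraction. Let $\phi_1,\ldots,\phi_{3k}$ be the columns of $[\Phi,(I-\Phi\Phi^T)^{1/2}]$, so that $\sum_\nu\phi_\nu\phi_\nu^T=I_k$.

Let $[U,u_*]\in\mathbb R^{m\times(k+1)}$ have orthonormal columns, and let $G=\operatorname{diag}(R^{-2},R^{-4},\ldots,R^{-2k})$. The columns of $L_0$ form three groups:

1. There are $3k$ *classes*. Class $\nu$ consists of $d$ copies of $UG\phi_\nu/\sqrt d$.
2. There are $d_0=\lfloor d/6\rfloor$ copies of $u_*/\sqrt{d_0}$.
3. All remaining columns are zero.

This matrix has rank $r$, and its incoherence parameter is at most $n/(rd_0)$. This is at most $20$ for large $d$.

Each corrupted column in the first group is declared *active* or *passive*, and receives a *level* $\ell_j$. An active column of class $\nu$ has level $\nu$ if $\nu\le2k$, and level $0$ otherwise. A passive column has level $k$. Take an ideal $S_0$ with
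$$t_j=R^{-2\ell_j-1}$$
in the first group and $t_j=1$ on the other corrupted columns.

**Lemma 6.** *Suppose that in every class at most $3d/4$ columns are corrupted, and the fraction of active columns is within $\delta<p_0$ of $p_0$. If some solution of (1) has column space $\mathcal U_0$, then*
$$\sqrt{6/d}\ \le\ \lambda\ \le\ 6Ne^{-c_0k/(2N)}+\frac{72\sqrt k}{\lambda R}+12\sqrt k\,\delta.\tag{16}$$

*Proof.* **Step 1: separating the groups.** The three groups of columns of $M$ lie in mutually orthogonal subspaces, so $M$ is block diagonal in a suitable orthonormal basis. Deleting the off-diagonal blocks of a feasible pair preserves feasibility and does not increase $\|L\|_*$. It strictly decreases $\|S\|_{2,1}$ unless those blocks vanish. Thus every solution is block diagonal, and each block solves its own instance of (1).

Apply Lemma 1 to the second block. Its matrix $W$ is a unit row vector with $d_0$ entries, each of modulus at most $\lambda$. Hence $\lambda^2\ge1/d_0\ge6/d$.

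From now on, all matrices refer to the first block. In particular, $v_j=\phi_\nu/\sqrt d$ in class $\nu$, and (6) reads
$$(\Sigma+w_jI)W_j=Gv_j.\tag{17}$$
This block contains a corrupted column, for which $\lambda=|Q_j|\le\|Q\|\le1$.

**Step 2: estimating the weights.** Suppose that $w_j>0$ for a clean column. Then $|W_j|=\lambda<|\Sigma^{-1}Gv_j|$, so every clean column of its class has positive weight. The function $w\mapsto|(\Sigma+wI)^{-1}Gv_j|$ is strictly decreasing, so all these weights agree. Thus $W$ has at least $d/4$ identical columns of norm $\lambda$. This contradicts $\|W\|=1$, because $\lambda^2d/4>1$. All clean weights therefore vanish.

Put $H=\Sigma^{-1}G$. Since $W_{\rm in}=HV_{\rm in}$ and $V_{\rm in}V_{\rm in}^T\succeq I/4$, we have $\|H\|\le2$. For corrupted $j$, equation (17) gives $|W_j|^2\le|Hv_j|^2\le4/d\le2\lambda^2/3$. By (6),
$$t_j/\lambda\le w_j\le2t_j/\lambda.\tag{18}$$

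**Step 3: a lower bound on $\sigma_{\min}(H)$.** The columns of $Q^\perp_{\rm out}$ are orthogonal and have norm at least $\lambda/2$. For any unit vector $x$, the relation $Q^\perp W^Tx=0$ therefore implies
$$\tfrac\lambda2|W_{\rm out}^Tx|\le|W_{\rm in}^Tx|\le|H^Tx|.$$
Since $|W^Tx|=1$ and $\lambda\le1$, we conclude that
$$\sigma_{\min}(H)\ge\lambda/3.\tag{19}$$

**Step 4: identifying the rows of $H$.** Let $h_i=H^Te_i$. Subscripts $<i$ and $>i$ denote restriction to those coordinates. Both
$$HG^{-1}=\Sigma^{-1}\quad\text{and}\quad GVW^T=\Sigma+\sum_jw_jW_jW_j^T$$
are symmetric. Comparing their entries across the diagonal, and using $\|H\|\le2$ and $\|VW^T\|\le1$, gives
$$|(h_i)_{>i}|\le2R^{-2},\qquad|(VW^Te_i)_{<i}|\le R^{-2}.\tag{20}$$

For corrupted $j$, equation (17) can be written in two ways:
$$(HV-W)_{ij}=w_jR^{2i}(H^TW)_{ij},\qquad W_{ij}=\frac{R^{-2i}}{w_j}(V-H^{-1}W)_{ij}.$$
If $\ell_j\ge i$, use the first form, where $w_jR^{2i}\le2/(\lambda R)$ by (18). If $\ell_j<i$, use the second, where $R^{-2i}/w_j\le\lambda/R$.

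Let $\Pi_i$ be the coordinate projection that deletes the corrupted columns of level below $i$. Since $\|H^TW\|\le2$ and $\|V-H^{-1}W\|\le4/\lambda$, we obtain
$$|W^Te_i-\Pi_iV^Th_i|\le\frac8{\lambda R}.\tag{21}$$

The matrix $V\Pi_iV^T$ is within $\delta$, in operator norm, of
$$\Gamma_i=(1-p_0)I+p_0\sum_{\nu=i}^{2k}\phi_\nu\phi_\nu^T.$$
By (20) and (21),
$$|(\Gamma_ih_i)_{<i}|\le\frac9{\lambda R}+2\delta.\tag{22}$$

Let $i\ge N$. List the first $i$ coordinates in reverse order. The corresponding block of $\Gamma_i$ is exactly $(1-p_0)(I+\Lambda^2)$, with $\Lambda$ padded by zeros. Its inverse has norm at most $2$ and sends $e_0$ to a multiple of $f$. Since $\|\Gamma_i\|\le1$, estimates (20) and (22) show that $h_i$ is within
$$\eta=\frac{24}{\lambda R}+4\delta$$
of a multiple of $\sum_{l<N}f_le_{i-l}$.

**Step 5: an upper bound on $\sigma_{\min}(H)$.** Let $x=(z_0^{k-i})_{i=1}^k$, with $z_0$ from Lemma 5. Then $|x|\ge1$. For $i\ge N$,
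$$\Big\langle\sum_{l<N}f_le_{i-l},x\Big\rangle=z_0^{k-i}f(z_0)=0,$$
so $|\langle h_i,x\rangle|\le\eta|x|$. For $i<N$, estimate (20) gives $|\langle h_i,x\rangle|\le2\sqrt N z_0^{k-N}+\eta|x|$. Hence
$$\sigma_{\min}(H)\le2Ne^{-c_0k/(2N)}+\sqrt k\,\eta.$$
Combining this with (19) proves (16). ∎

### Proofs of the Failure Theorems

**Proof of Theorem 1(b).** Choose $\theta\in(\pi/2,\pi]$ and $c_1$ with $\pi^2\theta^2<c_1<c$. Set
$$N=\lfloor k/\log^2n\rfloor,\qquad R=n^2,\qquad p_0=\lceil c_1d/\log^2r\rceil/d.$$
By (2), $\log N\sim\log r$, so (15) holds for large $n$. Also $pd/\log n\to\infty$. By the scalar Chernoff bound, with overwhelming probability every class has between $p_0d$ and $3d/4$ corrupted columns.

Declare exactly $p_0d$ of them active in each class, so that $\delta=0$. Suppose that, for some $\lambda$, a solution has column space $\mathcal U_0$. The left inequality in (16) gives $\lambda\ge n^{-1/2}$. The right inequality then gives $\lambda=O(1/n)$, a contradiction. ∎

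**Proof of Theorem 3.** Take $p_0=p$ and declare every corrupted column in the first group active. Each length then depends only on the column index, which defines $Z_0$ in advance. By Hoeffding's inequality, the hypothesis of Lemma 6 holds with overwhelming probability for $\delta=3\sqrt{(\log n)/d}$. In both cases,
$$\sqrt k\,\delta=O\big(r\sqrt{(\log n)/n}\big)=o(\lambda).$$

For (a), take $\theta$, $N$, and $R$ as in the preceding proof. For (b), take $\theta=\pi$, a constant $N\ge N_0$ satisfying (15), and
$$k=\lceil(2N/c_0)\log\log n\rceil,\qquad R=\log^2n.$$
In either case, the right side of (16) is $o(1/\sqrt{\log n})$, so Outlier Pursuit fails completely. In (b), all nonzero singular values of $L_0$ and all column lengths of $Z_0$ lie in $[R^{-4k-1},1]$. This gives the bound on $\kappa_L$ and $\kappa_S$. ∎

## Conclusion

When incoherence and ambiguity are assumed of the ground truth, the fraction of randomly placed additive corruptions that Outlier Pursuit is guaranteed to tolerate is asymptotic to $\pi^4/(4\log^2r)$. The loss arises because each corruption suppresses its column along the singular directions that are small relative to its own scale. Many scales together produce a triangular truncation, while boundedly many scales allow a constant fraction.

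The threshold is asymptotic and is a worst case over singular values and magnitudes. Its formula exceeds $0.1$ until $r$ is about $6\times10^6$, so it is consistent with the success seen in published experiments. We have not determined the threshold for ranks outside (2).
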